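\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eqdef}{\overset{\text{def}}{=}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{\bf A Short Analysis of Private Gossip with Controlled Noise Insertion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Hanzely, Kone\v{c}n\'y, Loizou, Richt\'arik and Grishchenko on the linear convergence of randomized gossip with controlled noise insertion. The proof subtracts from each node the noise it has yet to withdraw. This restores conservation of the average and leaves the mean square error unchanged. We also correct an index in the original statement, which is false as printed. The corrected bound holds with equality on every complete graph.
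\end{abstract}

\section{Introduction}

This paper concerns a private method for the average consensus (AC) problem. We are given a connected simple graph $\cG=(\cV,\cE)$ with $n\ge2$ nodes and $m$ edges, and a number $c_i$ stored at each node $i$. Communicating only along edges, all nodes must find $\bar c\eqdef\frac1n\sum_i c_i$.

Hanzely et al.\ \cite{HKLRG} proposed three gossip methods designed to obscure the numbers $c_i$. The theorem they call their main result, \cite[Theorem~11]{HKLRG}, is a linear rate for the third method, Controlled Noise Insertion. In this method an active node withdraws the noise it added last time, adds fresh noise of smaller variance, and then averages with a neighbour. The analysis faces two obstacles: the sum of the values is not conserved, and the withdrawn noise is correlated with the current values. We remove both with one substitution. The other two methods of \cite{HKLRG} already have short analyses, and we do not revisit them.

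\subsection{Background}

\emph{Standard Gossip.} The method of Boyd et al.\ \cite{Boyd} repeatedly averages the two ends of a random edge. Its mean square error contracts at a rate governed by a spectral gap. The noiseless part of our computation is this classical argument.

\emph{Privacy through noise insertion.} Noise that cancels over time was used for synchronous consensus by Manitara and Hadjicostis \cite{MH} and by Mo and Murray \cite{MM}. The latter determine the mean square rate, exploiting the telescoping form of the noise. The gossip version is due to \cite{HKLRG} and is also presented in the thesis \cite{Loizou}. The short paper \cite{short} restates the theorem and refers to \cite{HKLRG} for the proof, which is the only earlier argument we know.

\emph{Quantized gossip and auxiliary iterates.} The closest antecedent of our technique is the work of Carli, Fagnani, Frasca and Zampieri \cite[Section~3.2]{CFFZ}. After our substitution, the dynamics are those of their average-preserving ``compensating'' rule, with privacy noise in place of quantization error. Our Lemma~\ref{lem:step} is essentially the trace of their covariance recursion. Analyzing an iterate corrected by a stored memory vector is also a familiar device in error-feedback methods \cite{SCJ}. What we add is the reduction of Controlled Noise Insertion to these dynamics, and the observation that the reduction loses nothing (Lemma~\ref{lem:same}).

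\subsection{Main Contributions}

{\bf A short proof.} The argument of \cite{HKLRG} expands the one-step change of the error and then evaluates the correlations between old noise and current values, over several pages. Ours follows from the pair of formulas \eqref{eq:key} and is given in full in Appendices~\ref{app:same}--\ref{app:main}. Table~\ref{tab} compares the two. We use no result of the works cited above.

{\bf A repaired step.} The proof of \cite[Lemma~10]{HKLRG} applies to the noisy iterate a spectral inequality that is valid only for vectors with average $\bar c$. The inequality can fail for that iterate: on a single edge, after one step, the two values agree with each other but not with $\bar c$. We apply it to a vector that satisfies the hypothesis.

{\bf The sharp statement.} We obtain exactly the one-step recursion reached at the end of the proof in \cite{HKLRG}, with the same constants and hypotheses. When that recursion is unrolled in \cite{HKLRG}, an index shifts by one. Theorem~\ref{thm:main} has the correct index, and Section~\ref{sec:exact} shows that the correction is unavoidable. There we also prove the printed bound, unchanged, for the variant whose noise counters start at $1$ rather than $0$.

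\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|}
\hline
Ingredient & Proof in \cite{HKLRG} & This paper\\
\hline\hline
Old noise against the node's own value & Lemma 19 & Lemma~\ref{lem:same}\\
Old noise against a neighbour's value & Lemma 22 & not needed\\
Old noise against a neighbour's old noise & in Lemma 10 & not needed\\
Cancellation of the variances of old noise & in Lemma 10 & not needed\\
Variance of fresh noise & Lemmas 20, 21 & in Lemma~\ref{lem:step}\\
\hline
\end{tabular}
\caption{Noise computations required by the two arguments.}
\label{tab}
\end{table}

\subsection{Measures of Success}

For the vector $x^k\in\R^n$ of values after $k$ iterations, we study
\[
r_k\eqdef\E{\tfrac12\|x^k-\bar c\ones\|^2},
\]
where $\ones$ is the all-ones vector and the norm is Euclidean. In \cite{HKLRG} this quantity is written as an expected dual suboptimality, $\E{D(y^*)-D(y^k)}$. Our proof needs no duality, but we state the theorem in both forms.

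\subsection{Outline}

Section~\ref{sec:setup} fixes the notation for the graph. Section~\ref{sec:private} describes the method and states the convergence results, and Section~\ref{sec:exact} treats their sharpness. We conclude in Section~\ref{sec:conclusion}. The proofs are collected in the Appendix.

\section{Randomized Gossip Setup}\label{sec:setup}

\subsection{Algebraic Connectivity}

Let $d_i$ be the degree of node $i$. Let $\mA\in\R^{m\times n}$ be an incidence matrix of $\cG$, so that $(\mA z)_e=z_i-z_j$ for $e=(i,j)$, and let $\mL=\mA^\top\mA$ be the Laplacian. Since $\cG$ is connected, the kernel of $\mL$ is spanned by $\ones$. The smallest positive eigenvalue $\alpha(\cG)$ of $\mL$ therefore satisfies
\begin{equation}\label{eq:gap}
z^\top\mL z=\sum_{(i,j)\in\cE}(z_i-z_j)^2\ \ge\ \alpha(\cG)\|z\|^2\qquad\text{whenever }\ones^\top z=0.
\end{equation}
Each of the $m$ summands is at most $2\|z\|^2$, so
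\[
\rho\eqdef1-\frac{\alpha(\cG)}{2m}\in[0,1).
\]

\subsection{The Dual Problem}

This subsection serves only to translate our result into the language of \cite{HKLRG}, which follows \cite{SDA}. The dual objective is
\[
D(y)\eqdef-(\mA c)^\top y-\tfrac12\|\mA^\top y\|^2=\tfrac12\|c\|^2-\tfrac12\|c+\mA^\top y\|^2,\qquad y\in\R^m.
\]
As $y$ varies, $z=c+\mA^\top y-\bar c\ones$ ranges over all vectors orthogonal to $\ones$, and $\|c+\mA^\top y\|^2=n\bar c^2+\|z\|^2$. Hence, for any maximizer $y^*$ of $D$,
\begin{equation}\label{eq:dual}
D(y^*)-D(y)=\tfrac12\|c+\mA^\top y-\bar c\ones\|^2 .
\end{equation}

\section{Private Gossip via Controlled Noise Insertion}\label{sec:private}

\subsection{The Method}

Node $i$ has an initial noise variance $\sigma_i^2\ge0$ and a decay rate $\phi_i\in[0,1)$. At the start of iteration $t$, it has been active $t_i$ times, and $u_i^t$ is the noise it added most recently. We call $u^t$ the \emph{outstanding noise}. Throughout, $0^0=1$.

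\begin{algorithm}[H]
\caption{(Controlled Noise Insertion \cite[Algorithm~4]{HKLRG})}\label{alg}
\textbf{Initialize:} $x^0=c$, $u^0=0$, $t_1=\dots=t_n=0$.\\
\textbf{for} $t=0,1,\dots,k-1$ \textbf{do}
\begin{enumerate}
\item Sample a uniformly random edge $e^t=(i,j)$, independently of the past.
\item For $l\in\{i,j\}$, independently draw fresh noise $\xi_l\sim N(0,\sigma_l^2\phi_l^{2t_l})$.
\item Set $x_i^{t+1}=x_j^{t+1}=\frac12\left[(x_i^t-u_i^t+\xi_i)+(x_j^t-u_j^t+\xi_j)\right]$.
\item For $l\in\{i,j\}$, set $u_l^{t+1}=\xi_l$ and increase $t_l$ by one.
\item For $l\notin\{i,j\}$, set $x_l^{t+1}=x_l^t$ and $u_l^{t+1}=u_l^t$.
\end{enumerate}
\textbf{return} $x^k$
\end{algorithm}

In the notation of \cite{HKLRG}, $\xi_i=\phi_i^{t_i}v_i^{t_i}$ and $\xi_i-u_i^t=w_i^{t_i}$. We write $\cF_t$ for the history before iteration $t$. Given $\cF_t$ and $e^t=(i,j)$, the variables $\xi_i,\xi_j$ are centred and uncorrelated, with the stated variances. Nothing else about their law will be used. All iterates have finite second moments, by induction on $t$.

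\subsection{Removing the Outstanding Noise}

Define
\[
z^t\eqdef x^t-u^t-\bar c\ones .
\]
Suppose that $e^t=(i,j)$, and put $a=\frac12(z_i^t+z_j^t)$. Step~3 gives the first formula below, and subtracting $u_i^{t+1}=\xi_i$ gives the second:
\begin{equation}\label{eq:key}
\boxed{\quad x_i^{t+1}-\bar c=a+\frac{\xi_j+\xi_i}{2},\qquad\quad z_i^{t+1}=a+\frac{\xi_j-\xi_i}{2}.\quad}
\end{equation}
The same formulas hold with $i$ and $j$ exchanged, and no other coordinate moves. In particular, $z_i^{t+1}+z_j^{t+1}=2a=z_i^t+z_j^t$. Since $z^0=c-\bar c\ones$, we get
\begin{equation}\label{eq:mass}
\ones^\top z^t=0\qquad\text{for all }t\ge0.
\end{equation}
So \eqref{eq:gap} applies to $z^t$. Moreover, the two expressions in \eqref{eq:key} differ only in the sign of the fresh noise $\xi_i$, and this sign does not affect a second moment.

\begin{lem}\label{lem:same}
For all $t\ge0$ and $i\in\cV$, $\E{(x_i^t-\bar c)^2}=\E{(z_i^t)^2}$. In particular, $r_t=\E{\frac12\|z^t\|^2}$.
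\end{lem}

\subsection{Complexity Results}

The noise enters the rate through the quantities
\[
S\eqdef\sum_{i=1}^n d_i\sigma_i^2,\qquad
q_i\eqdef1-\frac{d_i}{m}\left(1-\phi_i^2\right),\qquad
\psi_t\eqdef\frac1S\sum_{i=1}^n d_i\sigma_i^2\,(q_i)^t .
\]
If $S=0$, we read $S\psi_t$ as $0$. The update of $z^t$ involves only fresh noise, so its effect is easy to compute.

\begin{lem}\label{lem:step}
For all $t\ge0$,
\[
\E{\|z^{t+1}\|^2}=\E{\|z^t\|^2-\frac1{2m}(z^t)^\top\mL z^t}+\frac{S}{2m}\psi_t .
\]
\end{lem}

The two lemmas give \cite[Theorem~11]{HKLRG}, with its index corrected.

\begin{thm}\label{thm:main}
For every $k\ge1$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
r_k\ \le\ \rho^kr_0+\frac{S}{4m}\sum_{t=1}^k\rho^{k-t}\psi_{t-1}.
\end{equation}
Moreover, for every $t\ge0$ there is a dual vector $y^t$ with $c+\mA^\top y^t=x^t-u^t$, and $r_t=\E{D(y^*)-D(y^t)}$.
\end{thm}

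The dual vector is attached to $x^t-u^t$ because $x^t$ itself need not have average $\bar c$, and then it is not of the form $c+\mA^\top y$.

Choosing the decay rates so that all $q_i$ coincide gives \cite[Corollary~12]{HKLRG}, with the corresponding correction.

\begin{cor}\label{cor}
Let $0<\gamma\le\min_i d_i$ and $\phi_i=\sqrt{1-\gamma/d_i}$ for all $i$. Then, for every $k\ge1$,
\[
r_k\le\theta^kr_0+\frac{S}{4m}\,k\,\theta^{k-1},\qquad\text{where}\quad\theta\eqdef1-\min\left(\frac{\alpha(\cG)}{2m},\frac\gamma m\right).
\]
\end{cor}

For $\gamma\ge\alpha(\cG)/2$ we have $\theta=\rho$, the rate guaranteed for Standard Gossip. The threshold identified in \cite{HKLRG} is thus unaffected by the correction.

\section{Exact Evaluation}\label{sec:exact}

The bound printed in \cite[Theorem~11]{HKLRG} and \cite[Theorem~2]{short} is
\begin{equation}\label{eq:printed}
r_k\ \le\ \rho^kr_0+\frac{S}{4m}\sum_{t=1}^k\rho^{k-t}\psi_{t}.
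\end{equation}
It can be tested by hand. Take a single edge, $c=0$, $\sigma_1=\sigma_2=1$ and $\phi_1=\phi_2=\frac12$. After one step both nodes hold the mean of two independent standard Gaussians, so $r_1=\frac12$. The right-hand side of \eqref{eq:printed} is $\frac18$, while that of \eqref{eq:main} is $\frac12$. The next result describes the general situation.

\begin{prop}\label{prop}
Assume $S>0$.
\begin{enumerate}
\item[(i)] On a complete graph, \eqref{eq:main} is an equality for all $c$, all noise parameters and all $k\ge1$. If $n\ge3$, then \eqref{eq:printed} fails for every $k\ge1$.
\item[(ii)] On any connected graph, if $\mL c=\alpha(\cG)(c-\bar c\ones)$ (for instance, if $c$ is constant), then at $k=1$ the bound \eqref{eq:main} is an equality and \eqref{eq:printed} fails.
\item[(iii)] If the counters in Algorithm~\ref{alg} start at $t_i=1$, then \eqref{eq:printed} holds on every connected graph, for all $c$, all noise parameters and all $k\ge1$.
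\end{enumerate}
\end{prop}

\section{Conclusion}\label{sec:conclusion}

Once the outstanding noise is subtracted, Controlled Noise Insertion becomes Standard Gossip perturbed by fresh noise of sum zero, and every node keeps its mean square error. The classical one-step argument then proves the convergence theorem of \cite{HKLRG} in its sharp form. The only estimate made along the way is the spectral inequality \eqref{eq:gap}. Our results concern convergence and make no claim about the degree of privacy achieved.

\appendix

\section{Proofs for Section~\ref{sec:private}}

\subsection{Proof of Lemma~\ref{lem:same}}\label{app:same}

Fix $i$ and let $\delta_t=(x_i^t-\bar c)^2-(z_i^t)^2$, so that $\delta_0=0$. If $i\notin e^t$, then $\delta_{t+1}=\delta_t$. If $e^t=(i,j)$, then \eqref{eq:key} gives $\delta_{t+1}=\xi_i(2a+\xi_j)$, which has mean zero given $\cF_t$ and $e^t$. Hence
\[
\E{\delta_{t+1}\mid\cF_t}=\left(1-\frac{d_i}{m}\right)\delta_t,
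\]
and $\E{\delta_t}=0$ for all $t$ by induction. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

If $e^t=(i,j)$, then \eqref{eq:key} gives $(z_i^{t+1})^2+(z_j^{t+1})^2=2a^2+\frac12(\xi_i-\xi_j)^2$, whereas $(z_i^t)^2+(z_j^t)^2=2a^2+\frac12(z_i^t-z_j^t)^2$. Therefore
\[
\|z^{t+1}\|^2=\|z^t\|^2-\tfrac12(z_i^t-z_j^t)^2+\tfrac12(\xi_i-\xi_j)^2 .
\]
Given $\cF_t$ and $e^t$, the mean of $(\xi_i-\xi_j)^2$ is $\sigma_i^2\phi_i^{2t_i}+\sigma_j^2\phi_j^{2t_j}$. Averaging over the $m$ edges,
\[
\E{\|z^{t+1}\|^2\mid\cF_t}=\|z^t\|^2-\frac1{2m}(z^t)^\top\mL z^t+\frac1{2m}\sum_{i=1}^n d_i\sigma_i^2\phi_i^{2t_i}.
\]
Finally, $\phi_i^{2t_i}$ is a product of $t$ independent factors, each equal to $\phi_i^2$ with probability $d_i/m$ and to $1$ otherwise. Its mean is thus $(q_i)^t$, and taking expectations proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By \eqref{eq:mass}, we may apply \eqref{eq:gap} to $z^t$ in Lemma~\ref{lem:step}. Dividing by $2$ and using Lemma~\ref{lem:same}, we obtain
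\begin{equation}\label{eq:rec}
r_{t+1}\le\rho\,r_t+\frac{S}{4m}\psi_t\qquad(t\ge0).
\end{equation}
As $\rho\ge0$, induction on $k$ gives \eqref{eq:main}.

For the dual form, \eqref{eq:mass} shows that $x^t-u^t-c$ is orthogonal to $\ones$, so it equals $\mA^\top y^t$ for some $y^t$. By \eqref{eq:dual}, $D(y^*)-D(y^t)=\frac12\|z^t\|^2$, whose mean is $r_t$ by Lemma~\ref{lem:same}. \qed

\subsection{Proof of Corollary~\ref{cor}}

Here $q_i=1-\gamma/m$ for all $i$, and $\theta=\max(\rho,1-\gamma/m)$. So each of the $k$ summands in \eqref{eq:main} is at most $\theta^{k-1}$. \qed

\section{Proofs for Section~\ref{sec:exact}}

\subsection{Proof of Proposition~\ref{prop}}

Since $1\le d_i\le m$, we have $\phi_i^2\le q_i<1$. Thus $\psi_t$ is nonincreasing and $\psi_1<\psi_0=1$. The right-hand side of \eqref{eq:main} therefore exceeds that of \eqref{eq:printed} by at least $\frac{S}{4m}\rho^{k-1}(1-\psi_1)$, which is positive if $k=1$ or $\rho>0$. Note also that \eqref{eq:rec} is an equality whenever $\mL z^t=\alpha(\cG)z^t$ almost surely.

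(i) On the complete graph, $\mL z=nz$ for every $z$ orthogonal to $\ones$. So \eqref{eq:rec} is an equality for all $t$, and hence so is \eqref{eq:main}. Also, $\rho=1-\frac1{n-1}$ is positive for $n\ge3$.

(ii) The hypothesis says that $\mL z^0=\alpha(\cG)z^0$, so \eqref{eq:rec} is an equality for $t=0$.

(iii) Starting the counters at $1$ is the same as running Algorithm~\ref{alg} with $\sigma_i^2\phi_i^2$ in place of $\sigma_i^2$. Apply Theorem~\ref{thm:main} with these variances, and use $\phi_i^2(q_i)^{t-1}\le(q_i)^t$. \qed

\section{Notation Glossary}

\begin{center}
\begin{tabular}{|c|l|}
\hline
\multicolumn{2}{|c|}{\bf Graphs}\\
\hline
$n$, $m$, $d_i$ & number of nodes, number of edges, degree of node $i$\\
$\mA$, $\mL$ & incidence matrix, Laplacian $\mA^\top\mA$\\
$\alpha(\cG)$, $\rho$ & smallest positive eigenvalue of $\mL$, rate $1-\alpha(\cG)/(2m)$\\
\hline
\multicolumn{2}{|c|}{\bf Randomness}\\
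\hline
$e^t$, $\cF_t$ & edge sampled in iteration $t$, history before that iteration\\
$\xi_i$, $u_i^t$ & fresh and outstanding noise of node $i$\\
$\sigma_i^2$, $\phi_i$, $t_i$ & initial variance, decay rate and activation count of node $i$\\
\hline
\multicolumn{2}{|c|}{\bf Errors}\\
\hline
$z^t$ & $x^t-u^t-\bar c\ones$\\
$r_t$ & $\E{\frac12\|x^t-\bar c\ones\|^2}$\\
\hline
\end{tabular}
\end{center}

\end{document}
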